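# Conditional Lower Bounds and Faster Algorithms for the Rectified Nearest Feature Line Segment Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rectified Nearest Feature Line Segment (RNFLS) classifier of Du and Chen is defined for any norm. On $n$ samples it takes $O(n^3)$ time to train and $O(n^2)$ time per query. This paper studies how far these exponents can be lowered in $\ell_p$, for integer data of polynomial size. Assume the Strong Exponential Time Hypothesis. Then for every rational $p>1$ other than 2 and every $\varepsilon>0$, there is a constant dimension in which training cannot be done in time $O(n^{3-\varepsilon})$. For any prescribed polynomial preprocessing time, there is also a constant dimension in which query time $O(n^{2-\varepsilon})$ is impossible. For $p=1$ and $p=\infty$ the same bounds hold in logarithmic dimension, but in constant dimension both exponents drop by one. For $p=2$, rectification reduces to one min-plus matrix product and is truly subcubic in every dimension up to $n$. Conversely, in dimension $n$ it is as hard as that product.

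**Keywords:** Pattern classification, nearest feature line, rectification, fine-grained complexity, min-plus product, dimension reduction

## 1 Introduction

Nearest Feature Line (NFL) [1] represents a class by the lines through pairs of its samples. Du and Chen [2] replaced the lines by segments and removed every segment that enters the territory of another class. They bound the cost of the resulting RNFLS classifier by $O(n^3)$ for rectification and $O(n^2)$ per query, with the dimension treated as a constant. These are the costs of exhaustive search. Variants such as [3], [4] use fewer lines or segments, and so compute a different rule.

The query problem has been studied as a case of sparse regression. Har-Peled, Indyk and Mahabadi [5] find an approximately nearest Euclidean feature segment with about $n$ approximate nearest neighbor searches. They also give conditional lower bounds for flats spanned by $k$ points. Gupte and Vaikuntanathan [6] give conditional lower bounds for single instances of sparse regression in growing dimension, including in $\ell_p$ norms. These results neither address rectification nor exclude fast queries after arbitrary polynomial preprocessing.

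In fixed dimension, the closest earlier results concern pairs of points. Following Williams [7] and Chen [8], Saha, Xu and Ye [9] proved that closest bichromatic pair needs essentially quadratic time in every efficiently constructible superconstant dimension, under the Strong Exponential Time Hypothesis (SETH). Trespassing involves three points: two endpoints and the center of a territory. Since Alman and Vassilevska Williams [10] showed that the min-plus product is truly subcubic, it is no longer safe to presume that such a problem needs cubic time.

In this paper we show that the answer depends on the norm. The hardness comes from the third derivative of $t^p$, whose coefficient $p(p-1)(p-2)$ vanishes at $p=1$ and $p=2$. The special role of the Euclidean norm in gadgets of this kind is known from the closest vector problem [11]. To our knowledge, the bounds below are the first cubic lower bound and the first truly subcubic worst-case algorithms for rectification.

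The main contributions, all for integer coordinates of polynomial size, are the following.

- Under SETH, the exponents 3 and 2 of [2] cannot be lowered uniformly over constant dimensions, for any rational $p>1$ other than 2. The query bound survives polynomial preprocessing and also applies to NFL. For $p\in\{1,\infty\}$ both bounds hold in dimension $O(\log n)$ (Theorem 1).
- For $p=2$ and dimension at most $n$, rectification takes $O(n^{2.9995})$ time. When the dimension and the coordinates are $n^{o(1)}$, it takes matrix multiplication time, and large batches of queries cost $O(n^{1+\delta})$ per query for any $\delta>0$ (Theorem 2). Converse reductions limit further improvement of rectification (Theorem 3).
- For $p\in\{1,\infty\}$ and constant dimension, rectification is nearly quadratic and a query is nearly linear (Theorem 4).

## 2 Background

### 2.1 The Classifiers

The sample consists of labelled points $x_1,\dots,x_n\in\mathbb Z^d$. Coordinates of samples and queries have absolute value at most $M\le n^{O(1)}$. The norm is $\ell_p$, where $p\ge1$ is a fixed rational number or $\infty$.

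For two samples of the same class, $\overline{x_ix_j}$ is their *feature line* and $\widetilde{x_ix_j}$ is their *feature line segment*. A segment may be a single point. Let $r_k$ be the distance from $x_k$ to the nearest sample of another class. The *territory* of $x_k$ is the open ball with center $x_k$ and radius $r_k$.

*Rectification* removes each segment that meets the territory of a sample of another class, and lists the remaining segments. Single points are never removed. The rules NFL, NFLS and RNFLS give a query the label of the nearest line, segment and remaining segment, respectively. Ties may be broken arbitrarily. For NFL, each class is assumed to contain two distinct points.

We use the word RAM with $O(\log n)$-bit words and allow bounded-error randomization. For fixed $d$ and $p$, each comparison of distances in these rules is a fixed semialgebraic condition and takes constant time. Thus the bounds of [2] hold in this model.

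### 2.2 The Hardness Hypothesis

Write $\langle x,y,z\rangle=\sum_l x_ly_lz_l$. The problem 3-OV asks whether three lists of $N$ vectors in $\{0,1\}^m$ contain a triple, one vector from each list, with $\langle x,y,z\rangle=0$.

**3-OV hypothesis.** For every $\varepsilon>0$ there is a constant $c$ such that 3-OV with $m=\lceil c\log N\rceil$ cannot be solved in time $O(N^{3-\varepsilon})$.

SETH, stated for randomized algorithms, implies this hypothesis [12], [13]. Neither is refuted by [10].

### 2.3 Matrix Products

The min-plus product is $(A\star B)_{ij}=\min_k(A_{ik}+B_{kj})$. Let $\mu$ be its exponent for $n\times n$ integer matrices with polynomially bounded entries. The algorithm of [10] takes $O(n^{2.9995})$ time, so $\mu\le2.9995$; see [14] for a later improvement.

Let $\omega<2.372$ be the exponent of ordinary matrix multiplication. For every $\delta>0$ there is an integer $K\ge2$ such that the Boolean product of an $n^K\times n$ and an $n\times n$ matrix takes $O(n^{K+1+\delta})$ time [15].

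## 3 Lower Bounds

The radii of the territories are determined by the sample and cannot be prescribed. We first show how to control them. We then express triple products as distances, and finally reduce the dimension to a constant.

### 3.1 Building Samples from a Relation

Let $\mathcal R$ be a set of index triples $(i,j,k)$. Given vectors $\alpha_i,\beta_j,\gamma_k\in\mathbb Z^D$ and reals $\rho,h>0$, consider three groups of numbers:

- *small:* $\|\alpha_i+\beta_j-\gamma_k\|$ for $(i,j,k)\in\mathcal R$;
- *middle:* $\rho$, and $\|(\gamma_k,h)\|$ for all $k$;
- *large:* $\|\alpha_i+\beta_j-\gamma_k\|$ for $(i,j,k)\notin\mathcal R$, and $\|(\gamma_k,2h)\|$ for all $k$.

These data form an *encoding* of $\mathcal R$ of integer size $H$ if two conditions hold. First, $\rho$, $h$ and the norms of the vectors are at most $H$. Second, every middle number is at least $1/H$ above every small number and at least $1/H$ below every large number. In all our encodings, $\rho$ and $h$ are easily computed to polynomial precision.

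**Proposition 1.** *An encoding of size $H$ yields points $a_i,b_j,c_k$ and two two-class samples in $\mathbb Z^{D+2}$, all with coordinates $O(H^4)$, with the following properties.*

*(a) The first sample consists of the $a_i$, the $b_j$ and two points for each $k$. Rectification removes $\widetilde{a_ib_j}$ if and only if $(i,j,k)\in\mathcal R$ for some $k$.*

*(b) The second sample consists of the $a_i$, the $b_j$ and at most three further points. Each of NFL, NFLS and RNFLS assigns the query $c_k$ to class 1 if and only if $(i,j,k)\in\mathcal R$ for some $i,j$.*

*Proof.* Multiply the encoding by $8H$, and replace $\rho$ and $h$ by positive integers within distance 1 of them. The three groups are now separated by at least 1. The norms of the vectors, $\rho$ and $h$ are at most $G=9H^2$. Put $L=24G^2$ and
$$a_i=(L,2\alpha_i,0),\qquad b_j=(-L,2\beta_j,0),\qquad c_k=(0,\gamma_k,0).$$

If $u,v\in\mathbb R^{D+1}$ satisfy $\|u\|\le3G$ and $\|v\|\le4G$, then for every real $s$,
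$$\|(sL,\,u+sv)\|\ge\|u\|-\tfrac12. \tag{1}$$
Indeed, if $|s|L\ge3G$, the first coordinate suffices. Otherwise $\|sv\|\le12G^2/L=1/2$.

The line $\overline{a_ib_j}$ has direction $(L,\alpha_i-\beta_j,0)$ and contains the midpoint $(0,\alpha_i+\beta_j,0)$. By Equ.(1),
$$\|\alpha_i+\beta_j-\gamma_k\|-\tfrac12\le\operatorname{dist}(c_k,\overline{a_ib_j})\le\operatorname{dist}(c_k,\widetilde{a_ib_j})\le\|\alpha_i+\beta_j-\gamma_k\|. \tag{2}$$

(a) Let class 2 consist of the $c_k$. Let class 1 consist of the $a_i$, the $b_j$ and the points $(0,\gamma_k,\rho)$. Every point of class 1 is at distance at least $\rho$ from $c_k$, and $(0,\gamma_k,\rho)$ attains this distance. So every $c_k$ has a territory of radius exactly $\rho$, and Equ.(2) gives the claim.

(b) Let class 2 consist of $z=(0,0,h)$. For NFL only, add $(1,0,h)$ to it. Let class 1 consist of the $a_i$, the $b_j$ and $z'=(0,0,2h)$. Under each rule, the distance from $c_k$ to class 2 is the middle number $\|(\gamma_k,h)\|$.

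The territory of $z$ has radius $h$. It misses the hyperplane on which the last coordinate is zero, so every $\widetilde{a_ib_j}$ survives rectification. If some $(i,j,k)$ lies in $\mathcal R$, class 1 therefore wins by Equ.(2).

Suppose there is no such triple. Then every line of class 1 is strictly farther from $c_k$ than class 2 is:

- For $\overline{a_ib_j}$, this follows from Equ.(2).
- A line through two $a$'s or two $b$'s is at distance at least $L>2G$.
- A line through $z'$ and an $a_i$ or $b_j$ is at distance at least $\|(\gamma_k,2h)\|-1/2$, by Equ.(1).

Every segment of class 1 lies on one of these lines, so class 2 wins. □

### 3.2 Encoding Triple Products

**Proposition 2.** *Let $p\in\{1,\infty\}$. For lists of vectors in $\{0,1\}^m$, the relation $\langle x,y,z\rangle=0$ has an encoding of dimension at most $2m$ and size $O(m)$.*

*Proof.* For $p=\infty$, take $\alpha=x$, $\beta=y$, $\gamma=-z$ and $\rho=h=5/2$. The norm $\|x+y+z\|$ is at most 2 for an orthogonal triple and equals 3 otherwise.

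For $p=1$, replace coordinate $l$ by the pairs $(x_l-1,x_l)$ in $\alpha$, $(y_l,y_l)$ in $\beta$ and $(1-z_l,-z_l)$ in $\gamma$. For bits,
$$|x_l+y_l+z_l-2|+|x_l+y_l+z_l|=2+2x_ly_lz_l.$$
Hence $\|\alpha+\beta-\gamma\|=2m+2\langle x,y,z\rangle$ and $\|\gamma\|=m$. Take $\rho=2m+1$ and $h=m+1$. □

For the other non-Euclidean norms, the number of coordinates need not depend on the size of the entries. The sign patterns used below resemble the parity gadgets of [11].

**Proposition 3.** *Let $1<p<\infty$ and $p\ne2$. Let $X_i,Y_j,Z_k\in\mathbb Z^{d_0}$ have entries of absolute value at most an integer $B\ge2$, and suppose all $\langle X_i,Y_j,Z_k\rangle$ are nonnegative. Then the relation $\langle X_i,Y_j,Z_k\rangle=0$ has an encoding of dimension $4(d_0+12)$. Its size, and the time to compute it per vector, are $(d_0B)^{O_p(1)}$.*

*Proof.* Append twelve coordinates, four reserved for each list and zero in the other two lists. By the four-square theorem they can be filled, by exhaustive search, so that every vector has squared Euclidean length $S=d_0B^2$. Triple products do not change. Put $d_1=d_0+12$.

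Let $\Sigma$ be the set of the four patterns $s\in\{\pm1\}^3$ with $s_1s_2s_3=\operatorname{sign}(p-2)$. For an integer $w\ge6\sqrt S$, give $\alpha_i,\beta_j,\gamma_k$ the respective coordinates
$$s_1X_{il},\qquad s_2Y_{jl},\qquad -w-s_3Z_{kl}\qquad(l\le d_1,\ s\in\Sigma).$$
Dropping the list indices, the coordinates of $\alpha+\beta-\gamma$ are $w+u_{ls}$, where $u_{ls}=s_1X_l+s_2Y_l+s_3Z_l$ and $|u_{ls}|\le w/2$. Each single sign, and each product of two different signs, sums to zero over $\Sigma$. Therefore
$$\sum_s u_{ls}=0,\quad \sum_s u_{ls}^2=4(X_l^2+Y_l^2+Z_l^2),\quad \sum_s u_{ls}^3=24\operatorname{sign}(p-2)X_lY_lZ_l.$$
Taylor's formula for $t^p$ at $w$ gives
$$\|\alpha+\beta-\gamma\|^p=F+\kappa\langle X,Y,Z\rangle+E,\qquad \|\gamma\|^p=F'+E', \tag{3}$$
where
$$F=4d_1w^p+6p(p-1)Sw^{p-2},\qquad F'=4d_1w^p+2p(p-1)Sw^{p-2},$$
$$\kappa=4p(p-1)|p-2|\,w^{p-3},\qquad |E|,|E'|=O_p(d_1S^2w^{p-4}).$$
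Choose $w=C_pd_1S^2$, with the integer $C_p$ large enough that $|E|,|E'|\le\kappa/8$. Define
$$\rho^p=F+\kappa/2,\qquad h^p=F-F'+\kappa/2.$$

By Equ.(3), the $p$-th powers of the small numbers are at most $F+\kappa/8$. Those of the middle numbers lie in $[F+3\kappa/8,\,F+5\kappa/8]$. Those of the large numbers are at least $F+7\kappa/8$; for $\|(\gamma,2h)\|$ this uses $(2^p-1)h^p\ge\kappa/2$.

All these numbers are $O_p(d_1w)$. By the mean value theorem, the gaps between the groups are at least $w^{-O_p(1)}$. □

### 3.3 Reducing the Dimension

We follow the scheme of [7], [8], [9]: encode blocks of bits as integers, and enumerate the values of a sum of products that indicate orthogonality. The use of number fields in this scheme is due to [9], whose lemma is bilinear and relies on split primes. We need a trilinear lemma, and prove it using real embeddings.

We use the following consequence of the Golod–Shafarevich theorem (see [16]). There is an integer $\Delta$ such that, for every $j\ge1$, some totally real number field of degree $g=2^j$ has discriminant at most $\Delta^g$. Such fields occur in an infinite 2-class field tower over a real quadratic field.

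**Proposition 4.** *There is an absolute integer constant $C\ge1$ with the following property. For all integers $J\ge2$ and $b\ge1$ there is a map $\psi:\{0,1\}^b\to\mathbb Z$, with $|\psi|\le J^{Cb}$, such that the integer $\sum_{t=1}^J\psi(x_t)\psi(y_t)\psi(z_t)$ determines whether $\sum_{t=1}^J\langle x_t,y_t,z_t\rangle=0$.*

*Proof.* Take a field as above with $b\le g\le2b$. Its embeddings $\sigma_1,\dots,\sigma_g$ map its ring of integers onto a lattice $\Lambda\subset\mathbb R^g$. We first show that every point of $\mathbb R^g$ is within $\ell_\infty$ distance $R=100\Delta$ of $\Lambda$.

The dual lattice $\Lambda^*$ is the image of the inverse different. So each nonzero $\xi\in\Lambda^*$ satisfies $\prod_i|\xi_i|\ge\Delta^{-g}$. In particular, each half-open cube of the grid $\Delta^{-1}\mathbb Z^g$ contains at most one point of $\Lambda^*$.

The function $f(v)=\prod_i\max(0,1-|v_i|/R)$ has Fourier transform $R^g\prod_i\theta(R\xi_i)$, where $\theta(t)=(\sin\pi t/\pi t)^2$. For $t\neq0$,
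$$\theta(Rt)\le\min(1,|Rt|^{-2})\le|Rt|^{-1/2}\min(1,|\Delta t|^{-3/2}).$$
Using the lower bound on $\prod_i|\xi_i|$ and summing over the cubes, we get
$$\sum_{\xi\in\Lambda^*\setminus\{0\}}\ \prod_i\theta(R\xi_i)\le\Big(\frac\Delta R\Big)^{g/2}\Big(2+2\sum_{k\ge1}k^{-3/2}\Big)^g<0.8^g<1.$$
The zero frequency therefore dominates in the Poisson summation formula, and $\sum_{\lambda\in\Lambda}f(v-\lambda)>0$ for every $v$. This proves the covering claim.

Put $T=100JR$, and pad each $x\in\{0,1\}^b$ with zeros to length $g$. Choose an algebraic integer $u_x$ in the field with $|\sigma_i(u_x)-Tx_i|\le R$ for all $i$. For $\zeta=\sum_tu_{x_t}u_{y_t}u_{z_t}$ we have
$$\Big|T^{-3}\sigma_i(\zeta)-\sum_t x_{ti}y_{ti}z_{ti}\Big|\le J\big((1+R/T)^3-1\big)\le0.07.$$
Thus $\zeta$ determines whether the sum of triple products is zero.

All conjugates of $\zeta$ have absolute value at most $2JT^3$. The field norm of a nonzero algebraic integer has absolute value at least 1. Hence two different values $\zeta,\zeta'$ satisfy
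$$|\sigma_1(\zeta)-\sigma_1(\zeta')|\ge\eta:=(4JT^3)^{-g}.$$
Set $Q=25JT^2/\eta$ and $\psi(x)=\lfloor Q\sigma_1(u_x)\rfloor$. Both $\psi(x)/Q$ and $\sigma_1(u_x)$ have absolute value at most $2T$, so
$$\Big|Q^{-3}\sum_t\psi(x_t)\psi(y_t)\psi(z_t)-\sigma_1(\zeta)\Big|\le12JT^2/Q<\eta/2.$$
The integer sum therefore determines $\zeta$. Finally, $|\psi|\le2TQ\le J^{Cb}$ for an absolute constant $C$. □

**Proposition 5.** *For all constants $c,\delta>0$ there is a constant $d_0$ such that the following holds for large $N$. In time $N^{1+\delta+o(1)}$, a 3-OV instance with $m=\lceil c\log N\rceil$ can be transformed into at most $N^\delta$ instances, each consisting of three lists of $N$ vectors in $\mathbb Z^{d_0}$. Their entries have absolute value at most $N^\delta$, and all their triple products are nonnegative. The original instance has an orthogonal triple if and only if some new instance has a zero triple product.*

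*Proof.* Let $J$ be a constant to be chosen. Put $b=\lceil\frac12\log_2m\rceil$ and $s=\lceil m/(Jb)\rceil$.

Find a map $\psi$ as in Proposition 4 by exhaustive search. There are $2^{O(\sqrt m\log m)}=N^{o(1)}$ candidates, and each is checked on $2^{3Jb}=m^{O(1)}$ inputs. No computation in a number field is needed. Let $V_0$ be the set of values of the integer sum on orthogonal inputs.

Put $U=J^{3Cb+2}$, so that $m\le U\le m^{O(1)}$. Choose distinct primes $q_1,\dots,q_s\in(U,U^2]$, and let $P$ be their product. For large $m$,
$$\log P\le20C\,m\,(\log J)/J. \tag{4}$$

Pad $x$ with zeros and cut it into $b$-bit blocks $x_{te}$, for $t\le J$ and $e\le s$. By the Chinese remainder theorem, define $\Psi(x)\in\{0,\dots,P-1\}^J$ by
$$\Psi(x)_t\equiv\psi(x_{te})\pmod{q_e}\qquad\text{for all }e.$$
Modulo $q_e$, the number $\langle\Psi(x),\Psi(y),\Psi(z)\rangle$ equals $\sum_t\psi(x_{te})\psi(y_{te})\psi(z_{te})$. This sum has absolute value less than $q_e/2$.

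Let $V$ be the set of integers in $[0,JP^3)$ whose residues of least absolute value, modulo each $q_e$, all lie in $V_0$. Then
$$\langle x,y,z\rangle=0\iff\langle\Psi(x),\Psi(y),\Psi(z)\rangle\in V.$$

For each $v\in V$, form one instance from the tensor squares
$$X=(\Psi(x),-v)^{\otimes2},\qquad Y=(\Psi(y),1)^{\otimes2},\qquad Z=(\Psi(z),1)^{\otimes2}.$$
These have dimension $d_0=(J+1)^2$ and satisfy $\langle X,Y,Z\rangle=(\langle\Psi(x),\Psi(y),\Psi(z)\rangle-v)^2$. By Equ.(4), a sufficiently large constant $J$ gives $(JP^3)^2\le N^\delta$. This bounds both the entries and $|V|$. □

### 3.4 The Cost of Rectifying and Classifying

**Theorem 1.** *Assume the 3-OV hypothesis. Fix a rational $p>1$ with $p\ne2$, a number $0<\varepsilon<1$ and an integer $K\ge1$. There is a constant $d$ such that, for two-class samples in $\ell_p^d$ with $M\le n^\varepsilon$:*

*(a) rectification cannot be done in time $O(n^{3-\varepsilon})$;*

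*(b) for each of NFL, NFLS and RNFLS, a batch of $n^K$ queries cannot be classified in total time $O(n^{K+2-\varepsilon})$. In particular, preprocessing time $O(n^K)$ with query time $O(n^{2-\varepsilon})$ is impossible.*

*For $p\in\{1,\infty\}$ the same statements hold with $d=O(\log n)$.*

*Proof.* Suppose one of the excluded algorithms exists in every constant dimension. Choose $\delta>0$ small in terms of $p,\varepsilon,K$ only. Given a 3-OV instance with any constant $c$, apply Proposition 5. Apply Propositions 3 and 1 to each resulting instance. The points obtained have constant dimension and coordinates $N^{O_p(\delta)}$. For small $\delta$ the coordinates are at most $N^{\varepsilon/K}$, and the whole construction takes $O(N^2)$ time.

For (a), rectify the first sample, which has $4N$ points. A zero triple product exists exactly when some $\widetilde{a_ib_j}$ is removed. The total time is $O(N^{3-\varepsilon+\delta})$.

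For (b), divide each of the first two lists into groups of size $n_0=\lceil N^{1/K}\rceil$, repeating vectors if necessary. For each pair of groups, build the second sample and classify all $N$ points $c_k$. A zero triple product exists exactly when some answer is class 1. The total time is
$$O\big(N^\delta(N/n_0)^2n_0^{K+2-\varepsilon}\big)=O(N^{3-\varepsilon/K+\delta}).$$

Controlling the error of a randomized algorithm costs a further logarithmic factor. With $\delta<\varepsilon/(2K)$, both running times are $O(N^{3-\varepsilon/(2K)})$. This exponent does not depend on $c$, contradicting the hypothesis.

For $p\in\{1,\infty\}$, apply Proposition 2 directly to the 3-OV instance and argue in the same way. □

## 4 Analyzing the Exceptional Norms

### 4.1 Trespassing and Tangent Lengths

In Sections 4.1 and 4.2 the norm is Euclidean. The following criterion is the elementary rule for a line of sight over the horizon. The same tangent lengths appear in [5].

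**Proposition 6.** *Let $\|a-c\|,\|b-c\|\ge r\ge0$. Put $t_a=\sqrt{\|a-c\|^2-r^2}$, and define $t_b$ similarly. Then*
$$\operatorname{dist}(c,\widetilde{ab})<r\iff\|a-b\|>t_a+t_b. \tag{5}$$
*If $a\ne b$, then $\operatorname{dist}(c,\overline{ab})<r$ if and only if $\|a-b\|>t_a+t_b$ or $\|a-b\|<|t_a-t_b|$.*

*Proof.* For $s\ne0,1$,
$$\|(1-s)a+sb-c\|^2-r^2=s(1-s)\Big(\frac{t_a^2}{s}+\frac{t_b^2}{1-s}-\|a-b\|^2\Big).$$
The function $t_a^2/s+t_b^2/(1-s)$ has infimum $(t_a+t_b)^2$ on $(0,1)$, and supremum $(t_a-t_b)^2$ outside $[0,1]$. The points $a$ and $b$ themselves lie outside the open ball. □

**Theorem 2.** *Let $p=2$, allow any number of classes, and put $W=4dM^2$.*

*(a) For $d\le n$, rectification takes $n^{\max(\mu,\omega)+o(1)}$ time, and in particular $O(n^{2.9995})$ time. Classifying $n$ queries by NFL, NFLS or RNFLS costs at most a logarithmic factor more.*

*(b) Rectification takes $W^2n^{\omega+o(1)}$ time. For every $\delta>0$ there is a $K$ such that $n^K$ queries can be classified by any of the three rules in time $O(W^2n^{K+1+\delta})$.*

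*Proof.* (a) Ordinary matrix multiplication gives all squared distances, and hence all $r_k^2$. Define
$$T_{ik}=\sqrt{\|x_i-x_k\|^2-r_k^2}$$
when $x_i$ and $x_k$ have different labels, and $T_{ik}=\infty$ otherwise. By Equ.(5), a segment $\widetilde{x_ix_j}$ is removed exactly when
$$(T\star T^{\mathsf T})_{ij}<\|x_i-x_j\|. \tag{6}$$

The square roots can be rounded safely. Suppose $\sqrt{A_3}>\sqrt{A_1}+\sqrt{A_2}$ for integers $0\le A_1,A_2,A_3\le A$. The four numbers $\sqrt{A_3}\pm\sqrt{A_1}\pm\sqrt{A_2}$ are positive, and their product is the integer $(A_3-A_1-A_2)^2-4A_1A_2$. Hence
$$\sqrt{A_3}-\sqrt{A_1}-\sqrt{A_2}\ge(3\sqrt A)^{-3}.$$
Approximate each root to within less than a sixth of this bound, and compare the difference with half of the bound. This decides the inequality exactly using $O(\log n)$ bits. So one integer min-plus product decides all the tests (6).

For a query $q$, let $\nu(q)$ be its distance to the nearest sample. Consider radii $r\le\nu(q)$ with $r^2\in W^{-2}\mathbb Z$, and put $t_{qi}=\sqrt{\|q-x_i\|^2-r^2}$. Some segment at $x_i$ is closer to $q$ than $r$ exactly when
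$$t_{qi}+\min_j\big(t_{qj}-\|x_i-x_j\|\big)<0,$$
where $j$ ranges over the pairs allowed by the rule. For NFL, also test whether $\min_j(t_{qj}+\|x_i-x_j\|)<t_{qi}$. By Proposition 6, the two tests together detect every line closer than $r$, at one of its two sample points. After multiplying all lengths by $W$, the rounding argument applies again.

Thus at most two min-plus products test all $n$ queries, each with its own radius. Use simultaneous binary search to find, for each query, the least radius at which a test succeeds. If there is none, return the label of a nearest sample.

Otherwise return the label of a successful index $i$. This is correct because squared distances to lines and segments are fractions with denominators at most $W$, so different values differ by at least $W^{-2}$. Every line or segment detected at the least radius has squared distance in $[r^2-W^{-2},r^2)$, and is therefore nearest.

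(b) Compute the squared distances directly. The finite values of $T_{ik}^2$ lie in $\{0,\dots,W\}$. For each pair $(u,v)$ of such values, one Boolean product tells for all $i,j$ whether some $k$ has $T_{ik}^2=u$ and $T_{jk}^2=v$. This decides Equ.(6).

For queries, one Boolean product tells for all $q,i$ whether some allowed $j$ has $\|q-x_j\|^2=u$ and $\|x_i-x_j\|^2=v$. Together with $\|q-x_i\|^2$, these values determine the distance from $q$ to the line or segment. Take the minimum over $i,u,v$, and use [15] for the $(W+1)^2$ rectangular products. □

### 4.2 Limits in the Euclidean Norm

Each of the two matrix exponents in Theorem 2 has a converse.

**Theorem 3.** *Let $p=2$ and $\tau\ge2$, and consider two-class samples.*

*(a) If rectification takes $O(n^\tau)$ time whenever $d\le n$ and $M\le n^{O(1)}$, then $\mu\le\tau$.*

*(b) If it takes $O(n^\tau)$ time whenever $d=O(\log n)$ and $M\le(\log n)^{O(1)}$, then Max-Cut on $v$ vertices takes $2^{\tau v/3}v^{O(1)}$ time. For $\tau<\omega$, this would improve the exponent $\omega/3$ of Williams [12].*

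*Proof.* Consider an integer weight of the form
$$w(i,j,k)=e_i\cdot e'_j+f_j\cdot f'_k+g_i\cdot g'_k, \tag{7}$$
where all the vectors are integral. Put
$$\alpha_i=(e_i,0,g_i),\qquad\beta_j=(e'_j,f_j,0),\qquad\gamma_k=-(0,f'_k,g'_k).$$
Let the integer $S\ge1$ bound their squared lengths. Append coordinates reserved for each list so that all squared lengths equal $S$. Here $O(\log S)$ coordinates suffice, since every power of two is a sum of two squares. Then
$$\|\alpha_i+\beta_j-\gamma_k\|^2=3S+2w(i,j,k).$$
With $\rho^2=3S-1$ and $h^2=2S-1$, this is an encoding of the relation $w<0$ of size $O(\sqrt S)$. By Proposition 1, one rectification tells for all $i,j$ whether $\min_kw(i,j,k)<0$.

(a) For $n\times n$ matrices $A,B,\Theta$, the weight $A_{ik}+B_{kj}-\Theta_{ij}$ has the form (7), since a matrix entry is the inner product of a row and a unit vector. The sample has $4n$ points in dimension $3n+O(\log n)$. Simultaneous binary search on the entries of $\Theta$, as in [17], recovers $A\star B$ with $O(\log n)$ rectifications.

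(b) As in [12], split the vertices into three nearly equal parts, and let $i,j,k$ range over their $\pm1$ assignments. Twice the size of the cut is a sum of bilinear forms between the parts and of terms depending on one part. So, for each target $t$, the weight $2t-1-2\,\mathrm{cut}(i,j,k)$ has the form (7), with dimension $O(v)$ and entries $O(v^2)$. It is negative exactly when the cut has at least $t$ edges. The sample has $\Theta(2^{v/3})$ points, and there are $O(v^2)$ targets. □

### 4.3 Polyhedral Norms

For $p=1$ and $p=\infty$, the growing dimension in Theorem 1 is necessary.

**Theorem 4.** *Let $p\in\{1,\infty\}$ and fix $d$. In time $n^2(\log n)^{O(1)}$ one can rectify the sample and build a structure that answers each RNFLS query in time $n(\log n)^{O(1)}$.*

*Proof.* Write $\|x\|=\max_{f\in\mathcal F}f(x)$, where $\mathcal F$ is a fixed finite set of integer linear forms. Fix a sample $a$. For another endpoint $b$ and a ball with center $c$ and radius $r$, put
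$$u_f=f(b-a),\qquad v_f=r+f(c-a).$$
The segment $\widetilde{ab}$ meets the open ball exactly when some $s\in[0,1]$ satisfies $su_f<v_f$ for all $f$.

A finite family of intervals has a common point if every two of them do. So the answer is determined by the signs of
$$u_f,\qquad v_f,\qquad v_f-u_f,\qquad u_fv_g-u_gv_f\qquad(f,g\in\mathcal F).$$
Group the endpoints by the signs of the $u_f$, and the balls by the signs of the $v_f$. For a given pair of groups, the last sign is either fixed or determined by comparing $u_f/u_g$ with $v_f/v_g$.

The answer is therefore a Boolean function of a constant number of comparisons, each between a key of the endpoint and a key of the ball. Finding a ball met by a given segment, or a segment meeting a given ball, reduces to a constant number of orthogonal range searches. Range trees [18] answer these in polylogarithmic time after $n(\log n)^{O(1)}$ preprocessing.

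To rectify, store for each $a$ the territories of the other classes, and search with every $b$ in the class of $a$. To classify, store for each $a$ its remaining segments, and search with a ball centered at the query.

The distance from the query to a segment is the minimum over $[0,1]$ of a maximum of affine functions with integer coefficients. It is attained at an end of the interval or at a crossing, so it is a fraction with denominator at most $4dM$. Binary search over radii in $(4dM)^{-2}\mathbb Z$ then finds a nearest segment, as in Theorem 2. □

## 5 Discussions

Table 1 collects the bounds. On the inputs of Theorem 1, with constant dimension and $M\le n^\varepsilon$, the Euclidean norm permits rectification in time $n^{\omega+4\varepsilon+o(1)}$. So the separation between norms does not depend on the small saving in [10].

**Table 1.** Costs of RNFLS. The first two rows assume the 3-OV hypothesis and allow any prescribed polynomial preprocessing time before queries. $\tilde O$ hides logarithmic factors.

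| Norm | Inputs | Rectification | Time per query |
|---|---|---|---|
| rational $p>1$, $p\ne2$ | large constant $d$ | not $O(n^{3-\varepsilon})$ | not $O(n^{2-\varepsilon})$ |
| $p=1,\infty$ | $d=O(\log n)$ | not $O(n^{3-\varepsilon})$ | not $O(n^{2-\varepsilon})$ |
| $p=1,\infty$ | constant $d$ | $\tilde O(n^2)$ | $\tilde O(n)$ |
| $p=2$ | $d\le n$ | $O(n^{2.9995})$ | $\tilde O(n^{1.9995})$, in batches of $n$ |
| $p=2$ | $d,M=n^{o(1)}$ | $n^{\omega+o(1)}$ | $O(n^{1+\delta})$, in large batches |

The Euclidean algorithms work because a short record for each pair of points decides trespassing. No other $\ell_p$ norm has this property, and this fact needs no hypothesis.

**Proposition 7.** *Let $p\ne2$. Suppose that records of $\beta$ bits are assigned to $(a,b)$, to $(a,c,r)$ and to $(b,c,r)$. Suppose the three records determine whether $\operatorname{dist}(c,\widetilde{ab})<r$, for all integer inputs bounded by a sufficiently large fixed power of $d$. Then $\beta=\Omega(d)$. For $p=2$, $O(\log d)$ bits suffice.*

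*Proof.* Apply Proposition 2 or 3, followed by Proposition 1, with each list equal to $\{0,1\}^m$ and $m=\Omega(d)$. Three players, each seeing two of $x,y,z$, can then decide whether $\langle x,y,z\rangle=0$ by announcing one record each. Deterministic three-party disjointness in this model requires $\Omega(m)$ bits [19]. For $p=2$, record the squared distances and $r$. □

## 6 Conclusions

Under SETH, the training and query exponents of Du and Chen cannot be improved uniformly in the dimension for any $\ell_p$ norm with $p\ne2$ rational or infinite. Constant dimensions already show this, except for $p=1$ and $p=\infty$. In the Euclidean norm both exponents can be improved, the second when queries come in batches. For $d\le n$, the exponent of Euclidean rectification lies between $\mu$ and $\max(\mu,\omega)$.

These are worst-case asymptotic results. The constant dimension in Theorem 1 depends on $p$, $\varepsilon$ and $K$ and is large, and we do not determine the exponent in any one fixed dimension for $1<p<\infty$. It also remains open whether single Euclidean queries can be answered exactly in truly subquadratic time, uniformly over constant dimensions, after preprocessing of fixed polynomial cost.
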